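\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\renewcommand*{\P}{\mathbb{P}}
\newcommand*{\E}{\mathbb{E}}
\renewcommand*{\vec}[1]{\boldsymbol{#1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}

\title{A Latent Schedule Argument for Prevalence Estimation under Repeated Testing with Symptoms and Contact Tracing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main result of Lee, Yang, Rempala and Schnell (2026) on repeated testing with isolation, symptomatic testing and contact tracing: a Horvitz--Thompson estimator of prevalence is unbiased, its weights are inverse counterfactual testing probabilities, and those probabilities are identified from observed data.
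We give a short proof of these three conclusions in their model.
The model assumes no undetected recoveries, an informative test with independent errors of known rates, consistency, an exclusion restriction, the exchangeability encoded by their causal graph, positivity, and independence of testing from other people's states.
The proof rests on the fact that, infected or not, an individual follows one latent schedule until the first positive result.
Our identification formula conditions on the full testing history.
Theirs conditions on the last negative test, and we show by a four-day example that it can fail as stated.
We prove it under a further condition, which holds if sensitivity is perfect or if the schedule renews at each test.
\end{abstract}

\section{Introduction}

During the COVID-19 pandemic, many universities and employers tested their members repeatedly and isolated those found positive.
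The records of such programs are a natural source of prevalence estimates, but the people tested on a given day are a selected group.
Some are due for a test, some have symptoms, and some are contacts of a known case.
Each of these reasons is associated with infection, so the fraction of tests that are positive is generally biased for prevalence.

For scheduled testing, \citet{swr} removed this bias with an estimator of the type of \citet{ht}, which weights each result by the inverse probability that a Well individual is tested.
Unbiasedness with the true weights is a two-line calculation.
The difficulty is that being Well is not observed, so the weights have to be identified.
They did this with powers of a transition matrix for test times, assuming conditional independence of testing and exposure.

\citet{lyrs} extended the estimator to symptomatic testing and contact tracing in a causal model.
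Their main result has three parts: the estimator is unbiased (their Theorem~4), the testing probability equals its counterpart in a world without exposure (their Theorem~5), and that counterpart is identified (their Theorem~6 and Corollary~2).
For the last part they split on the previous test day, factor the waiting time into counterfactual hazards, match each hazard to an observed one, and recurse over time.

We prove all three parts by a more direct route.
Consider the days on which an individual would be tested if every result were negative.
Infection cannot move these days.
It can only change where the sequence is cut off by a positive result.
The law of this latent schedule can therefore be read from the individuals not yet removed, and the testing probability is a ratio of two expectations under that law.
The argument needs no transition matrices, no counterfactual hazards and no recursion over test times.
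The saving is entirely in identification: our unbiasedness calculation is the one sketched by \citet{swr}.
These comparisons refer to the arguments as described in the main texts of the two papers, whose appendices we have not consulted.

Our conclusion differs from theirs in one respect.
Our formula conditions on all tests since the last clearance, whereas their Theorem~6 and Corollary~2 condition on the last negative test.
Those two statements are false in general when sensitivity is imperfect, so we cannot prove them as printed.
We give a counterexample, and we prove them under a further condition that is automatic for perfect sensitivity and for schedules that renew at each test.

The ingredients are familiar.
Noninformative examination times go back at least to \citet{gks}, and screening models often stop an independent sequence of visits at the first positive result \citep[e.g.,][]{klc}.
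Our product formula is an instance of the g-formula of \citet{robins}.
The correction for test errors is that of \citet{rg}, and weighting by powers of the specificity already appears in Theorem~2 of \citet{swr}.

Section~\ref{sec:form} sets out the model and Section~\ref{sec:schedule} constructs the latent schedule.
Section~\ref{sec:main} states the theorems, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:disc} discusses limitations.
Complete proofs are in the Appendix, and they use no result from the papers cited.

\section{Formulation}
\label{sec:form}

On each day $t$, each of $M$ individuals is Well, Infectious or Removed, with indicators $W_i(t)$, $I_i(t)$ and $R_i(t)$.
Bold symbols collect all individuals, and a subscript $+$ denotes a sum over them.
Prevalence among the nonremoved is $1-W_+(t)/\{M-R_+(t)\}$.
Since $R_+(t)$ is observed, the quantity to estimate is $W_+(t)$.

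The observed indicators $D_i(t)$, $Y_i(t)$, $S_i(t)$ and $Q_i(t)$ mark a test, a positive result, symptoms, and identification by contact tracing.
Let $B$ be an observed shared circumstance.
We treat $B$ as discrete; otherwise everything below is read conditionally on $B$.
If $c$ is the last day before $t$ on which $i$ was cleared from isolation, with $c=0$ if there is none, the \emph{history} of $i$ is
\[
\Sigma_i(t)=\bigl(S_i(c+1:t),\,Q_i(c+1:t),\,B,\,c\bigr).
\]
The testing probability that supplies the weights is
\begin{equation}
\label{eq:pi}
\pi_i(t,\sigma)=\P[D_i(t)=1\mid W_i(t)=1,\ \Sigma_i(t)=\sigma].
\end{equation}

\subsection{Assumptions}

The first two assumptions describe the disease and the test, as in \citet{swr} and \citet{lyrs}.

\begin{asm}[Transitions, with no undetected recoveries]
\label{asm:trans}
A Well individual exposed on day $x$ is Infectious from day $x+1$ until removed.
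Removal occurs on the day after a positive result, and only then.
Removed individuals are not tested and stay Removed until cleared.
They are Well on the day after clearance.
\end{asm}

\begin{asm}[Random test errors]
\label{asm:err}
Results satisfy
\[
Y_i(t)=D_i(t)\bigl[F_i(t)\{1-W_i(t)\}+\{1-G_i(t)\}W_i(t)\bigr],
\]
where the $F_i(t)$ and $G_i(t)$ are independent Bernoulli variables with known means $\eta\in(0,1]$ (sensitivity) and $\nu\in(0,1]$ (specificity).
Any collection of them is independent of the collection of variables that it does not affect.
\end{asm}

\section{A Latent Schedule for Repeated Testing}
\label{sec:schedule}

\subsection{The Counterfactual Scenario}

Fix an individual and drop the index $i$.
A \emph{window} consists of days $c<t$ and a value $\sigma$ of $\Sigma(t)$ with clearance day $c$.
Write $\sigma_v$ for the part of $\sigma$ up to day $v$.
The \emph{record} is $(D,Y,R)$ on days $c+1,\dots,t$.
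Within the record we treat removal as final, since a later clearance starts a new window.

Let $A=\{\Sigma(t)=\sigma\}$, and let $X\in\{c,\dots,t\}$ be the first exposure day since the clearance, capped at $t$.
The value $X=c$ allows for infection at the start of follow-up.
Thus a nonremoved individual is Well on day $v$ exactly when $v\le X$.

If a test before day $t$ is positive, $X$ and $A$ refer to the course that exposure and history would have taken had every result been negative.
This convention does not affect anyone whose record has $R(t)=0$.
It has no effect at all in the graph of \citet[Figure~6]{lyrs}, where no arrow leads from the record to exposure or history.
We adopt it so that the results also cover programs in which isolation changes later symptom reports or ends in another clearance.

The next two assumptions are made for every window.

\begin{asm}[Consistency and exclusion restriction]
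\label{asm:cons}
For each day $v$ in the window and each sequence $d$ of earlier test indicators, let $D(v;d)$ be the potential test indicator of a nonremoved individual whose earlier tests are set to $d$ and whose history is set to $\sigma_v$.
This variable is the same whatever exposure is imposed, and
\[
D(v)=D\bigl(v;D(c+1:v-1)\bigr)\quad\text{on } A\cap\{R(v)=0\}.
\]
\end{asm}

Assumption~\ref{asm:cons} says that exposure acts on testing only through the history and through removal.
Earlier results need not be listed, because for a nonremoved individual they are all negative.
The errors $(F,G)$ in the window affect none of the $D(v;d)$, $X$ and $A$.
By Assumption~\ref{asm:err}, they are independent of these jointly.

A star marks the counterfactual record in which exposure is prevented and the history is set to $\sigma$.
By the usual recursive substitution \citep{rr},
\begin{gather*}
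D^*(v)=\{1-R^*(v)\}\,D\bigl(v;D^*(c+1:v-1)\bigr),\\
Y^*(v)=D^*(v)\{1-G(v)\},\qquad R^*(v)=\sum_{c<w<v}Y^*(w).
\end{gather*}
\citet{lyrs} write the superscript $x_{c+1:t-1}=0,\sigma_{i,c,t}$ where we write a star.

\begin{asm}[Exchangeability]
\label{asm:exch}
For every $x$, the counterfactual record $(D^*,Y^*,R^*)$ is independent of the event $A\cap\{X=x\}$.
\end{asm}

\citet{lyrs} print exchangeability only for scheduled testing and for one test indicator at a time.
They then invoke it for interventions that also set $\sigma$, as drawn in their Figure~6.
Assumption~\ref{asm:exch} writes out what that graph encodes: exposure and history are not caused by the record and share no unmeasured cause with it.

\subsection{The Schedule}

Define the \emph{latent schedule} $U=(U_{c+1},\dots,U_t)$ by
\begin{equation}
\label{eq:U}
U_v=D(v;U_{c+1:v-1}).
\end{equation}
It lists the tests the individual would take under history $\sigma$ if no result were positive.

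\begin{lemma}[One schedule for both records]
\label{lem:U}
Suppose Assumptions~\ref{asm:trans}--\ref{asm:exch} hold and $\P[A]>0$.
\begin{enumerate}
\item[(a)] We have $D^*(v)=U_v\{1-R^*(v)\}$. On $A$, we also have $D(v)=U_v\{1-R(v)\}$, and the two records agree through day $X$.
\item[(b)] Given $A$, the variables $U$, $X$ and $(F,G)$ are mutually independent, and $U$ and $(F,G)$ keep their unconditional laws.
\end{enumerate}
\end{lemma}

\section{Prevalence Estimation with Symptoms and Contact Tracing}
\label{sec:main}

\subsection{Horvitz--Thompson Estimator}

Weighting by \eqref{eq:pi} requires two conditions on the testing program.

\begin{asm}[Independence of testing from others' states (ITOS)]
\label{asm:itos}
On $\{W_i(t)=1\}$,
\[
\P[D_i(t)=1\mid \vec W(t),\vec\Sigma(t)]=\pi_i(t,\Sigma_i(t)).
\]
\end{asm}

\begin{asm}[Positivity]
\label{asm:pos}
The probability $\pi_i(t,\sigma)$ is defined and positive for every history $\sigma$ that can occur.
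\end{asm}

\begin{thm}[Unbiasedness]
\label{thm:ht}
Suppose random test errors, ITOS and positivity hold (Assumptions~\ref{asm:err}, \ref{asm:itos} and~\ref{asm:pos}), and $\eta+\nu\ne1$. Then
\[
\widehat W_+(t)=\frac{1}{\eta+\nu-1}\sum_i\frac{D_i(t)\{\eta-Y_i(t)\}}{\pi_i(t,\Sigma_i(t))}
\]
satisfies $\E[\widehat W_+(t)\mid\vec W(t),\vec\Sigma(t)]=W_+(t)$.
\end{thm}

Since $\eta-Y=(1-Y)-(1-\eta)$, this is Theorem~4 of \citet{lyrs}, whose formula also requires $\eta+\nu\neq1$.

\subsection{Identifying Testing Probabilities from the Schedule}

We return to one individual and one window.
For a binary sequence $d=(d_{c+1},\dots,d_t)$, let $k(d)=d_{c+1}+\dots+d_{t-1}$ count its tests before day $t$, and put
\begin{equation}
\label{eq:p}
p(d)=\prod_{v=c+1}^{t}\P\bigl[D(v)=d_v\bigm| D(c+1:v-1)=d_{c+1:v-1},\ R(v)=0,\ \Sigma(v)=\sigma_v\bigr].
\end{equation}
The factors are taken in order of $v$, and the product is zero as soon as one of them vanishes.
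Every factor involves observed variables only.

\begin{thm}[Identification of the testing probability]
\label{thm:id}
Suppose Assumptions~\ref{asm:trans}--\ref{asm:exch} hold and $\P[W(t)=1,\Sigma(t)=\sigma]>0$. Then $p(d)=\P[U=d]$, and
\begin{equation}
\label{eq:id}
\pi(t,\sigma)
=\frac{\P[D^*(t)=1,\,R^*(t)=0]}{\P[R^*(t)=0]}
=\frac{\sum_d d_t\,\nu^{k(d)}\,p(d)}{\sum_d \nu^{k(d)}\,p(d)}.
\end{equation}
\end{thm}

The first equality in \eqref{eq:id} is Theorem~5 of \citet{lyrs}.
The second gives the identifiability asserted in their Corollary~2, and it holds separately for the numerator and the denominator.
The factor $\nu^{k(d)}$ is the chance that a Well individual on schedule $d$ has no false positive before day $t$.
Together, Theorems~\ref{thm:ht} and~\ref{thm:id} establish the three conclusions described in the Introduction.

\subsection{Identifying Testing Probabilities from the Last Negative Test}

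This subsection is not needed for Theorems~\ref{thm:ht} and~\ref{thm:id}.
It gives conditions under which the particular formula of \citet{lyrs} is valid.

For $c<u<t$, let $N_u=\{D(u)=1,Y(u)=0\}$ be the event of a negative test on day $u$, and let $N_c$ be the sure event.
Let $Z_u$ be the first test day after $u$ in the record, or $t+1$ if there is none.
Define $N_u^*$ and $Z_u^*$ in the same way from the counterfactual record.
Let $T_u$ be the first day after $u$ in the schedule $U$, again $t+1$ if there is none.
The schedule \emph{renews} if, in every window and for every $c<u<t$, the variable $T_u$ is independent of $U_{c+1:u-1}$ given $U_u=1$.

\begin{asm}[Conditional independence of testing and exposure]
\label{asm:cite}
In every window and for every $c\le u<t$, the variables $Z_u$ and $X$ are independent given $N_u\cap A$.
\end{asm}

This is the analogue of Assumption~5 of \citet{swr}.
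It is not among the hypotheses of \citet{lyrs}.

\begin{thm}[Last-test formula]
\label{thm:last}
Suppose the hypotheses of Theorem~\ref{thm:id} hold.
\begin{enumerate}
\item[(a)] Assumption~\ref{asm:cite} holds if $\eta=1$ or if the schedule renews.
\item[(b)] Under Assumption~\ref{asm:cite}, for $c\le u<v\le t$,
\begin{equation}
\label{eq:hazard}
\P[Z_u=v\mid Z_u\ge v,\,N_u,\,\Sigma(v)=\sigma_v]=\P[Z_u^*=v\mid Z_u^*\ge v,\,N_u^*]
\end{equation}
whenever the right side is defined.
Moreover, let $f_u(v)=\P[Z_u=v\mid N_u,A]$, $m_c=1$ and $m_v=\nu\sum_{u=c}^{v-1}m_uf_u(v)$ for $c<v<t$, omitting terms with $m_u=0$ throughout.
Then $m_v=\nu\,\P[D^*(v)=1]$ for $c<v<t$, and
\begin{equation}
\label{eq:last}
\begin{aligned}
\P[D^*(t)=1,\,R^*(t)=0]&=\sum_{u=c}^{t-1}m_uf_u(t),\\
\P[R^*(t)=0]&=\sum_{u=c}^{t-1}m_u\{f_u(t)+f_u(t+1)\}.
\end{aligned}
\end{equation}
\end{enumerate}
\end{thm}

Equations \eqref{eq:hazard} and \eqref{eq:last} are the conclusions of Theorem~6 and Corollary~2 of \citet{lyrs}.
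Their waiting-time events also require nonremoval, which is automatic between a negative test and the next test.
They attach a factor $\nu$ to the term $u=c$ as well, which rescales both sums and leaves their ratio unchanged.
In their graph $A$ is the observed event, so $f_u$ is observed directly.
In general, $f_u$ is determined by the observed hazards in \eqref{eq:hazard}.
Their results for scheduled testing (Theorems~1--3 and Corollary~1) correspond to the case $\eta=\nu=1$, $c=0$ and constant history, where part~(a) applies.

\section{A Four-Day Example}
\label{sec:example}

We show that Assumption~\ref{asm:cite} cannot simply be dropped from Theorem~\ref{thm:last}(b).
Follow independent individuals for four days, with no symptoms, tracing or clearance, and let $\eta=1/2$ and $\nu=1$.
Each individual starts Well and is exposed on day~1 with probability $1/2$, and otherwise never.
An independent fair coin assigns daily or alternate-day testing:
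\[
U=(1,1,1,1)\qquad\text{or}\qquad U=(1,0,1,0).
\]
Assumptions~\ref{asm:trans}--\ref{asm:pos} hold.
The test on day~4 copies the test on day~2, a dependence that Figure~6 of \citet{lyrs} explicitly allows.

An unexposed individual is never removed.
Hence $\pi(4,\sigma)=1/2$, and the counterfactual hazard in \eqref{eq:hazard} for $u=3$ and $v=4$ is also $1/2$.
An exposed individual has a negative test on day~3 only after two false negatives on the daily schedule, or one on the other schedule.
So $N_3$ has probability $\frac12+\frac12\cdot\frac14=\frac58$ on the first schedule and $\frac12+\frac12\cdot\frac12=\frac68$ on the second.
The observed hazard is
\[
\P[Z_3=4\mid N_3]=\frac{5}{5+6}=\frac5{11}\ne\frac12,
\]
and \eqref{eq:hazard} fails.

The error carries over to the estimator.
Here $f_0(1)=1$, $f_1(2)=f_1(3)=1/2$ and $f_2(3)=1$, so the recursion gives $m_1=1$, $m_2=1/2$ and $m_3=1$.
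The two sums in \eqref{eq:last} are $5/11$ and $1$.
The resulting weight is $11/5$ instead of $2$, and the estimator that uses it has conditional mean $\frac{11}{10}W_+(4)$.
Formula \eqref{eq:id} gives the correct weight, since $p(d)=1/2$ for both schedules.

The example does not contradict \citet{swr}, because their conditional independence assumption fails in it.
Given $N_3$, a test on day~4 has probability $1/2$ for the unexposed and $1/3$ for the exposed.

\section{Discussion}
\label{sec:disc}

Under Assumptions~\ref{asm:trans}--\ref{asm:exch}, isolation censors a schedule that is independent of infection given the history.
Conditioning on all earlier tests makes that censoring uninformative about the next test, which is why Theorem~\ref{thm:id} has a short proof.
Conditioning on the last negative test may not suffice.
An infected person who is tested often is less likely to have escaped detection, so removal selects on past testing frequency, and past frequency may predict the next test.

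The theorems concern population probabilities.
Estimating the factors in \eqref{eq:p} requires pooling comparable individuals, and we make no claim of exact unbiasedness with estimated weights.
Full testing histories also give sparser strata than last test days, so \eqref{eq:last} remains attractive when Assumption~\ref{asm:cite} is credible.
Since the law of $U$ is identified, the renewal condition can in principle be checked from data.
We have not assessed how large the discrepancy of Section~\ref{sec:example} is in real testing programs.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
(a) Until removal, the tests in the counterfactual record obey the recursion \eqref{eq:U}, and on $A$ so do the observed tests.
After removal there are no tests.
Through day $X$, both records take their results from $G$, so they agree.

(b) Let $E=A\cap\{X=x\}$, and let $d$ be a binary sequence with $n$ ones.
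By (a), the event $\{D^*=d,\,Y^*\equiv0\}$ says that $U=d$ and that $G=1$ on those $n$ days.
Since $G$ is independent of $(U,E)$, exchangeability applied to this event reads
\[
\nu^{n}\,\P[U=d,\,E]=\nu^{n}\,\P[U=d]\,\P[E].
\]
Hence $\P[U=d,X=x\mid A]=\P[U=d]\,\P[X=x\mid A]$.
Finally, $(F,G)$ is independent of $(U,X,A)$ by Assumption~\ref{asm:err}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ht}]
Suppress $t$. Averaging over $F_i$ and $G_i$ gives
\[
\E[D_i(\eta-Y_i)\mid D_i,\vec W,\vec\Sigma]
=D_i\{\eta-\eta(1-W_i)-(1-\nu)W_i\}=(\eta+\nu-1)D_iW_i.
\]
By ITOS, $\E[D_iW_i\mid\vec W,\vec\Sigma]=\pi_iW_i$.
Divide by $(\eta+\nu-1)\pi_i\neq0$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $E=A\cap\{X=t\}$.
The two records agree on $E$, so
\[
\{W(t)=1,\,\Sigma(t)=\sigma\}=E\cap\{R^*(t)=0\},
\]
and $D(t)=D^*(t)$ on this event.
In particular $\P[E]>0$.
By exchangeability $E$ is independent of the counterfactual record, which gives the first equality in \eqref{eq:id}.

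Given $U=d$, the event $R^*(t)=0$ has probability $\nu^{k(d)}$, and on it $D^*(t)=d_t$.
This gives the second equality with $\P[U=d]$ in place of $p(d)$.

It remains to show that $p(d)=\P[U=d]$.
Write $d'=d_{c+1:t-1}$.
Let $H$ be the event that tests on the days marked by $d'$ would all be negative: on each such day $v$, $G(v)=1$ if $v\le X$, and $F(v)=0$ if $v>X$.
By Lemma~\ref{lem:U}(a), on $A$,
\[
\{D(c+1:t-1)=d',\ R(t)=0\}=\{U_{c+1:t-1}=d'\}\cap H,
\]
and $D(t)=U_t$ on this event.
The event $H$ depends only on $(X,F,G)$.
By Lemma~\ref{lem:U}(b), it is independent of $U$ given $A$, and $\P[H\mid A]\ge\nu^{k(d)}\P[X=t\mid A]>0$.
The last factor of \eqref{eq:p} therefore equals $\P[U_t=d_t\mid U_{c+1:t-1}=d']$, and it is defined whenever that probability is.
The same argument applies to the window ending on any earlier day $v$, whose schedule is $U_{c+1:v}$ and which inherits $\P[W(v)=1,\Sigma(v)=\sigma_v]>0$.
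Thus \eqref{eq:p} is the chain rule for $\P[U=d]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
(a) Work conditionally on $A$ and use Lemma~\ref{lem:U}.
On $N_u$, no removal can precede the next test, so $Z_u=T_u$.
This is a function of $U$, which settles the case $u=c$.

Let $u>c$.
If $\eta=1$, then $N_u=N_u^*\cap\{X\ge u\}$ almost surely.
This is an event in $(U,G)$ intersected with an event in $X$, so conditioning on it preserves the independence of $(U,G)$ and $X$.
If the schedule renews, then given $U_u=1$ the variable $T_u$ is independent of $(U_{c+1:u},X,F,G)$.
These variables determine both $X$ and the event $N_u\subseteq\{U_u=1\}$, so again $T_u$ is independent of $X$ given $N_u$.

(b) Suppose $\P[N_u^*]>0$, and let $E=A\cap\{X=t\}$.
The records agree on $E$, so $\P[N_u\cap E]=\P[N_u^*]\P[E]>0$.
Assumption~\ref{asm:cite} and then exchangeability give
\[
f_u(v)=\P[Z_u=v\mid N_u,E]=\P[Z_u^*=v\mid N_u^*,E]=\P[Z_u^*=v\mid N_u^*].
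\]
Equal laws have equal hazards, so this identity for the window ending on day $v$ yields \eqref{eq:hazard}.

Splitting on the last earlier test, with $u=c$ if there is none, gives the disjoint unions
\[
\{D^*(v)=1\}=\bigcup_{u=c}^{v-1}N_u^*\cap\{Z_u^*=v\},\qquad
\{R^*(t)=0\}=\bigcup_{u=c}^{t-1}N_u^*\cap\{Z_u^*\ge t\}.
\]
Since $\P[N_v^*]=\nu\,\P[D^*(v)=1]$ for $v>c$, the first union shows that $\P[N_v^*]$ satisfies the recursion defining $m_v$.
Hence $m_v=\P[N_v^*]$.
Taking probabilities in both unions on day $t$ gives \eqref{eq:last}, because $D^*(t)=1$ implies $R^*(t)=0$.
\end{proof}

\end{document}
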